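# The cost of translational-rotational invariance in optimal dictionaries for images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the optimal dictionary of lattice translates and rotates with the best unconstrained linear approximation of the same dimension, for images presented in random position and orientation. For a lattice of spacing $q$ the excess error is of order $q^{-3}$, and we compute its exact asymptotics. On the square lattice, invariance under rotations of order $N$ multiplies it by $N/\gcd(N,4)$. Thus rotations by 90 degrees are free, while rotations by 45 degrees double the cost. We also find the least cost over all lattices. The best lattices converge to the hexagonal one, but the hexagonal lattice itself loses by a constant factor.

## 1. Introduction

This work concerns the accuracy that is lost by giving a dictionary a group structure. Barbieri, Cabrelli, Hernández and Molter [1] construct the $\kappa$ generators whose 90 degree rotates and translates along a square lattice of spacing $q$ best approximate a dataset of images. The resulting space keeps a fraction $4\kappa/q^2$ of the dimensions. We ask how much worse it is than principal component analysis (PCA) with the same fraction, and how this depends on the choice of the rotations and of the lattice.

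We consider images on the whole plane, in random position and orientation, with a decreasing radial power spectrum $s$. PCA then keeps a disc of frequencies, of radius $\rho$, say. For the square lattice and rotations of any order $N$, we prove that the excess error is

$$
\frac{N}{\gcd(N,4)}\,\frac{|s'(\rho)|}{(2\pi q)^3}\Bigg(\sum_{m\in\mathbb Z^2\setminus\{0\}}\frac{1-\sin(4\pi\rho q|m|)}{|m|^3}+o(1)\Bigg),\qquad q\to\infty .
$$

By comparison, PCA on disjoint $q\times q$ patches loses at least $c/q$. The series oscillates around $9.03$. If rotations are dropped and the lattice is chosen freely, it is replaced by the constant $1.535\ldots$

Optimal spaces exist for lattices and for rotations that preserve them [2, 3], and the errors of different lattices are compared, through inclusions and examples, in [4]. For a single lattice, selecting the strongest frequencies in each alias class is a known procedure [5, 6]. For a decreasing radial spectrum it yields Brillouin zones. Lin, Zong and Ceperley [7] studied the second moment of these zones numerically, in connection with quantum Monte Carlo, and found an exponent equivalent to $q^{-3}$. Our formula proves their observation in the plane.

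The series above is Kendall's [8] variance of the number of lattice points in a randomly placed disc. Its average over the radius is least for the hexagonal lattice [9]. That lattice is also optimal for one generator, by Fejes Tóth's moment inequality [10]; see [11] for a related sampling problem. Rotations that do not preserve the lattice lead to simultaneous tiling by several lattices [12]. To our knowledge, neither their cost nor the best lattice for many generators has been determined before.

Section 2 sets up the problem. Section 3 reduces it to deforming a disc until its Fourier transform vanishes on all the rotated lattices, and converts such deformations into dictionaries. Section 4 states and proves the main theorems. Section 5 evaluates the constants.

The main difficulty is the upper bound when the rotations do not preserve the lattice, because the problem no longer splits into independent fibers. We use Roth's theorem, van der Corput's method, Beck–Fiala rounding and hyperfiniteness, each recalled where needed. When the lattice has three or more distinct rotates, our construction may use one generator more than the dimension count requires, and it gives a frame that need not be Parseval. We do not know whether these two concessions are necessary.

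## 2. The comparison problem

### 2.1 Invariant spaces

Write $e(t)=e^{2\pi it}$ and $\widehat f(\xi)=\int f(x)e(-x\cdot\xi)\,dx$. Let $\Lambda\subset\mathbb R^2$ be a lattice of covolume one, with dual lattice $L$. Let $G$ be the cyclic group of rotations of order $N$, and let $M$ be the number of distinct lattices $g\Lambda$, $g\in G$. **We always assume that $M=1$, or that $\Lambda$ is square or hexagonal.** Put

$$
\Sigma=\bigcup_{g\in G}g\Lambda,\qquad \Sigma_T=\{m\in\Sigma:|m|\le T\},\qquad \gamma=10^{-3}.
$$

**Lemma 2.1.** *Distinct rotates of $\Lambda$ meet only at $0$. One has $M=N/\gcd(N,4)$ for the square lattice and $M=N/\gcd(N,6)$ for the hexagonal one. For $T\ge1$, distinct points of $\Sigma_T$ are at distance at least $cT^{-1-\gamma}$.*

*Proof.* Only the square and hexagonal cases need an argument. There $\Lambda$ is similar to the ring of integers $\mathcal O$ of $\mathbb Q(i)$ or $\mathbb Q(\sqrt{-3})$. A root of unity $\zeta$ is either one of the four, respectively six, units of $\mathcal O$, or lies outside the field. This gives the first two claims. In the latter case, Roth's theorem for number fields [13, Theorem 6.2.3] gives $|a-\zeta a'|\ge c|a'|^{-1-\gamma}$ for $a,a'\in\mathcal O$, $a'\ne0$. ∎

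**Definition 2.2.** For $q>0$ and $\Psi=\{\psi_j\}_{j=1}^\kappa\subset L^2(\mathbb R^2)$, the *dictionary* of $\Psi$ consists of the functions $\psi_j(g(\cdot-\lambda))$ with $g\in G$ and $\lambda\in q\Lambda$. Its closed span $S(\Psi)$ is called *invariant* if it is preserved by $G$. This is automatic when $M=1$.

We recall some facts from [14, 15]. A closed space $V$ invariant under $q\Lambda$ has a range function $\mathscr S(\omega)\subset\ell_2(L/q)$. The projection $\mathbb P_V$ acts on each fiber $(\widehat f(\omega+\ell))_{\ell\in L/q}$ as the projection onto $\mathscr S(\omega)$. The diagonal entries $\sigma_V(\omega+\ell)$ of that projection define the *spectral function* of $V$. For $V=S(\Psi)$,

$$
0\le\sigma_V\le1,\qquad \sum_{\ell\in L/q}\sigma_V(\omega+\ell)=\dim\mathscr S(\omega)\le N\kappa . \tag{2.1}
$$

The *density* $\int\sigma_V$ is the dimension of $V$ per unit area. It plays the role of the ratio $4\kappa/q^2$ in [1].

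Averaging over translations removes the off-diagonal entries, so

$$
\operatorname*{mean}_{y\in\mathbb R^2}\|\mathbb P_Vf(\cdot-y)\|^2=\int|\widehat f|^2\sigma_V . \tag{2.2}
$$

In particular, $\sigma_V$ is $G$-invariant whenever $V$ is.

### 2.2 The cost of invariance

Take a finite dataset $\{f_i\}\subset L^2(\mathbb R^2)$, and let $s(t)$ be the mean of $\sum_i|\widehat f_i|^2$ on the circle of radius $t$. Average the error $\sum_i\|f_i-\mathbb P_Vf_i\|^2$ over all positions and orientations of the images. By (2.2), the result is

$$
\mathscr E(V)=\int s(|\xi|)\,(1-\sigma_V(\xi))\,d\xi . \tag{2.3}
$$

Fix $\rho>0$. **We assume that $s$ is nonincreasing, and differentiable at $\rho$ with $s'(\rho)<0$.** Decreasing spectra are the standard model for natural images [16]. Note that $s(\rho)>0$.

Among all spaces of density at most $\pi\rho^2$, with no bound on the number of generators, (2.3) is least for the functions band-limited to $|\xi|\le\rho$. This gives the PCA error $\mathscr E_0=\int_{|\xi|>\rho}s(|\xi|)\,d\xi$.

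**Definition 2.3.** The *cost of invariance* is

$$
\mathcal C=\inf\Big\{\mathscr E(V)-\mathscr E_0:\ V=S(\Psi)\text{ invariant},\ \#\Psi\le\kappa,\ \int\sigma_V\le\pi\rho^2\Big\}.
$$

We use the notation

$$
R=\rho q,\qquad n=\pi R^2,\qquad b=N\kappa-n,\qquad \mathcal C^*=\frac{(2\pi q)^3}{|s'(\rho)|}\,\mathcal C .
$$

By (2.1), density $\pi\rho^2$ can be reached only if $b\ge0$. The problem of [1], for large images, corresponds to $\Lambda=\mathbb Z^2$, $N=4$ and $b=0$. The answer will involve

$$
\Theta_\Lambda(R)=\sum_{m\in\Lambda\setminus\{0\}}\frac{1-\sin(4\pi R|m|)}{|m|^3},\qquad Z(\Lambda)=\sum_{m\in\Lambda\setminus\{0\}}\frac1{|m|^3}.
$$

## 3. Fourier analysis of the constraints

Throughout this section $R$ is large, and constants may depend on $\Lambda$, $N$, $s$ and $\rho$. When $M=1$, all estimates are uniform for $\Lambda$ in a compact set of lattices. We indicate the two places where this needs a comment.

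Rescale frequencies by $x=q\xi$ and write $\sigma(x)=\sigma_V(x/q)$. Let $D=\{|x|<R\}$ and

$$
\tau(x)=\pi|x|^2-n,\qquad W(x)=\frac{2\pi Rq}{|s'(\rho)|}\big(s(\rho)-s(|x|/q)\big).
$$

Then $W$ is nondecreasing in $|x|$, and $W=(1+o(1))\tau$ uniformly for $\big||x|-R\big|\le2$. From (2.3),

$$
\frac{(2\pi q)^3}{|s'(\rho)|}\big(\mathscr E(V)-\mathscr E_0\big)=\frac{4\pi^2}{R}\int W(\sigma-1_D)+\frac{8\pi^3q\,s(\rho)}{|s'(\rho)|}\Big(n-\int\sigma\Big). \tag{3.1}
$$

Both terms are nonnegative for the spaces in Definition 2.3.

For $m\ne0$ let $d_m=\widehat{1_D}(m)=RJ_1(2\pi R|m|)/|m|$, and set $d_0=0$. The asymptotics of $J_1$ give

$$
\frac{4\pi^2}{R}\cdot\frac{d_m^2}{2}=\frac{1-\sin(4\pi R|m|)}{|m|^3}+O\Big(\frac1{R|m|^4}\Big). \tag{3.2}
$$

We write $\langle\cdot\rangle$ for the mean over $\partial D$. Lebesgue measure is the product of $d\tau$ and normalized angular measure. If $F=-F$ is a fixed finite set, then

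$$
u(x)=\sum_{m\in F}d_me(m\cdot x)\quad\text{satisfies}\quad \langle u^2\rangle=\sum_{m\in F}d_m^2+O(R^{1/2}), \tag{3.3}
$$

because each cross term carries a factor $J_0(2\pi R|m-m'|)=O(R^{-1/2})$.

### 3.1 A lower bound

**Lemma 3.1.** *Suppose $0\le b=o(R^{1/2})$. Let $F=-F\subset\Sigma_A\setminus\{0\}$, where the points of $F\cup\{0\}$ are at mutual distance at least $1/A$. Then*

$$
\mathcal C^*\ge\sum_{m\in F}\frac{1-\sin(4\pi R|m|)}{|m|^3}-o(1),
$$

*and the error depends on $\Lambda$ and $F$ only through $A$.*

*Proof.* The right side is bounded, so we need only consider spaces for which (3.1) is bounded. For these, $n-\int\sigma=O(1/q)$.

The periodic function $N\kappa-\sum_{\ell\in L}\sigma(\cdot+\ell)$ is nonnegative and has mean $b+O(1/q)$. Its other Fourier coefficients are $-\widehat\sigma(m)$, $m\in\Lambda\setminus\{0\}$, so these are $o(R^{1/2})$. By $G$-invariance the same holds on $\Sigma\setminus\{0\}$. With $u$ as in (3.3), we obtain

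$$
\int u\,(1_D-\sigma)=\sum_{m\in F}d_m^2+o(R). \tag{3.4}
$$

Since $0\le\sigma\le1$, the product $(W+u)(\sigma-1_D)$ is at least $-(W+u)_+$ on $D$ and at least $-(W+u)_-$ outside $D$. These bounds vanish unless $|W|\le\|u\|_\infty=O(R^{1/2})$, which forces $|x|=R+O(R^{-1/2})$. In that annulus,

$$
W(x)+u(x)=\tau(x)+u(Rx/|x|)+o(R^{1/2}).
$$

Integrating in $\tau$ and then in the angle gives

$$
\int(W+u)(\sigma-1_D)\ge-\tfrac12\langle u^2\rangle-o(R).
$$

Adding (3.4) and using (3.3), we find $\int W(\sigma-1_D)\ge\frac12\sum_Fd_m^2-o(R)$. Now apply (3.1) and (3.2). ∎

### 3.2 Exponentials on thin annuli

To match this bound we must cancel all the $d_m$, $m\in\Sigma$, by modifying $1_D$ near $\partial D$. We first show that the exponentials with frequencies in $\Sigma$ are almost orthogonal there.

Fix a probability density $\varphi\in C_c^\infty(1,2)$. For $0<|h|\le1$, define the probability density

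$$
k_h(x)=\frac{1}{2\pi|x||h|}\,\varphi\Big(\frac{|x|-R}{h}\Big).
$$

It is supported outside $D$ if $h>0$ and inside $D$ if $h<0$. We have

$$
\widehat{k_h}(y)=\int\varphi(t)J_0\big(2\pi(R+ht)|y|\big)\,dt,\qquad 
|\widehat{k_h}(y)|\le C_B(R|y|)^{-1/2}(1+|hy|)^{-B} \tag{3.5}
$$

for every $B$. The bound follows by inserting the asymptotic expansion of $J_0$ and integrating by parts in $t$.

Let $A_h$ be the symmetric matrix on $\Sigma_{R^{2/3}}$ with zero diagonal and off-diagonal entries $\widehat{k_h}(m-m')$. If $w=\sum w_me(m\cdot x)$ has frequencies in this set, then

$$
\widehat{wk_h}(m)=w_m+(A_hw)_m . \tag{3.6}
$$

For $h>0$, let $\alpha(T,h)$ be the supremum over $h\le|h'|\le1$ of the $\ell_2$ operator norm of $A_{h'}$ on sequences supported in $\Sigma_T$.

**Lemma 3.2.** *For $1\le T\le R^{2/3}$:*

i) $\alpha(T,h)\le CTR^{-1/2}(T^{1+\gamma}+h^{-1})^{1/2}$;

ii) $\alpha(T,R^{-1/3-\gamma})\le CR^{-\gamma}$.

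*Proof.* i) Every unit disc contains $O(1)$ points of $\Sigma$. By (3.5) and Lemma 2.1, a column indexed by a point of $\Sigma_T$ has squared norm at most $CR^{-1}(T^{1+\gamma}+h^{-1})$. There are $O(T^2)$ such columns.

ii) Let $R^{-1/3-\gamma}\le|h|\le1$. Split $A_h$ by a smooth dyadic partition in $y=m-m'$. The part with $|y|\le2$ has $O(1)$ entries in each row, each $O(R^{-1/10})$ by Lemma 2.1. By Schur's test, the part with $|y|\asymp Y$ has norm at most

$$
C_BR^{-1/2}Y^{3/2}(1+|h|Y)^{-B}.
$$

This suffices unless $R^{3/10}\le Y\le R^{1/3+3\gamma/2}$.

In that range, replace $J_0$ in (3.5) by its leading term. The error has norm $O(Y^2(RY)^{-3/2})$, which is negligible. We are left with $(RY)^{-1/2}$ times a bounded average of submatrices of matrices of the form

$$
a\big((m-m')/Y\big)\,e(\pm R'|m-m'|),\qquad m\in\Lambda_1,\ m'\in\Lambda_2 . \tag{3.7}
$$

Here $R'\asymp R$, the $\Lambda_i$ are rotates of $\Lambda$, and $a\in C_c^\infty(\mathbb R^2\setminus\{0\})$ is fixed. We claim that (3.7) has norm $O(Y^2R^{-1/300})$. The remaining dyadic parts then sum to $O(R^{9\gamma/4-1/300})=O(R^{-\gamma})$, as required.

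At every $y_0\ne0$, the sixth derivative of $|y|$ in the direction orthogonal to $y_0$ is nonzero. Hence $(v,w)\mapsto\partial_v^5\partial_w|y|\big|_{y=y_0}$ is a nonzero polynomial, and it is nonzero at some $(v,w)\in\Lambda_1\times\Lambda_2$. By a finite partition of unity, we may assume that $a$ is supported in a closed disc $U\not\ni0$ on which $\partial_v^5\partial_w|y|\ne0$. These choices persist under small changes of the lattice.

The matrix (3.7) vanishes for $|m-m'|>CY$. It therefore suffices to bound its restriction to a pair of squares of side $Y$. Split the lattice points in these squares into $O(Y)$ progressions with steps $v$ and $w$, respectively. It now suffices to bound by $CYR^{-1/300}$ the norm of each block

$$
H_{jk}=a(y_{jk}/Y)\,e(R'|y_{jk}|),\qquad y_{jk}=y+jv-kw,
$$

where $j$ and $k$ range over intervals of length $O(Y)$.

For $k\ne k'$, the entry $(H^*H)_{kk'}$ is an exponential sum in $j$, with a weight of bounded variation and phase $f(j)=R'(|y_{jk'}|-|y_{jk}|)$. On the interval where both points lie in $YU$, the mean value theorem gives

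$$
|f^{(5)}|\asymp\mu:=R|k-k'|Y^{-5},\qquad Y^{-5/2}\le\mu\le CR^{-1/5}.
$$

Van der Corput's fifth derivative test [17, Theorem 5.13] bounds such a sum of length $O(Y)$ by

$$
C\big(Y\mu^{1/30}+Y^{7/8}\mu^{-1/30}\big)\le CYR^{-1/150}.
$$

The diagonal entries are $O(Y)$. Thus $\|H^*H\|\le CY^2R^{-1/150}$, which proves the claim. ∎

### 3.3 Deforming the disc

Let $\mathcal B$ be the set of measurable functions $\beta$ supported in $\big||x|-R\big|\le1$ with $0\le1_D+\beta\le1$. Put $I(\beta)=\int\tau\beta$. If $\beta_i\in\theta_i\mathcal B$ with $\theta_i\ge0$ and $\sum\theta_i\le1$, then $\sum\beta_i\in\mathcal B$. Set $K=R^{3/5}$. Norms of sequences are $\ell_2$ norms.

**Lemma 3.3.** *There is $c_0>0$ with the following property. Let $1\le T\le K$, $0<\theta\le1$ and $R^{-1/2}\le h\le\frac14$. Let $z$ be a sequence supported in $\Sigma_T$, with $z_{-m}=\overline{z_m}$ and $T\|z\|\le c_0\theta R$. Then there is $\beta\in\theta\mathcal B$ with*

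$$
I(\beta)\le C\big(Rh\|z\|+\|z\|^2/\theta\big),\qquad 
\|\widehat\beta-z\|_{\ell_2(\Sigma_K)}\le C\alpha(CT,h)\|z\|\log R .
$$

*Proof.* Split $z$ into $M$ parts and use $\theta/M$ for each. We may thus assume that $z$ is supported in one lattice, say $\Lambda$. Then $v=\sum z_me(m\cdot x)$ is a real function on $\mathbb R^2/L$, with $\|v\|_2=\|z\|$ and $\|v\|_\infty\le CT\|z\|$.

Expanding a product of two de la Vallée Poussin kernels into Fejér kernels, we can write $v=v*(P^+-P^-)$. The kernels $P^\pm$ are nonnegative, have bounded integrals, and have frequencies in $\Lambda\cap\Sigma_{CT}$.

Let $h_j=2^jh$, and let $c_1$ be a small constant. Let $v_0$ be the restriction of $v$ to $\{|v|\le c_1\theta Rh\}$. For $j\ge1$, let $v_j$ be its restriction to $\{c_1\theta Rh_{j-1}<|v|\le c_1\theta Rh_j\}$. If $c_0$ is small in terms of $c_1$, only the $O(\log R)$ indices with $h_j\le\frac14$ occur. Define

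$$
w_j^\pm=(v_j)_+*P^\pm+(v_j)_-*P^\mp\ge0,\qquad 
\beta=\sum_j\big(w_j^+k_{h_j}-w_j^-k_{-h_j}\big).
$$

Then $\sum_j(w_j^+-w_j^-)=v$, and $\|w_j^\pm\|_p\le C\|v_j\|_p$ for $1\le p\le\infty$. The kernels $k_{\pm h_j}$ have disjoint supports and are bounded by $C/(Rh_j)$. Hence $\beta\in\theta\mathcal B$ for small $c_1$. The estimate for $\widehat\beta$ follows from (3.6).

By (3.6) at $m=0$, the symmetry of $A_h$, and Lemma 3.2 i) with $T=1$,

$$
\int w_j^\pm k_{\pm h_j}\le C\|v_j\|_1+C(Rh_j)^{-1/2}\|z\|.
$$

Since $|\tau|\le CRh_j$ on the support of $k_{\pm h_j}$,

$$
I(\beta)\le C\sum_jRh_j\|v_j\|_1+CR^{1/2}\|z\|.
$$

The term $j=0$ and the last term are $O(Rh\|z\|)$. For $j\ge1$ we have $Rh_j\le C|v|/\theta$ wherever $v_j\ne0$, so these terms sum to $O(\|z\|^2/\theta)$. ∎

**Theorem 3.4.** *For every $\varepsilon>0$ and all large $R$, there is a smooth $G$-invariant function $\sigma:\mathbb R^2\to[0,1]$, equal to $1_D$ for $\big||x|-R\big|>2$, such that*

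$$
\int\sigma=n,\qquad \sup_x\sum_{\ell\in L}\sigma(x+\ell)\le n+R^{-2},\qquad 
\int\tau(\sigma-1_D)\le\frac12\sum_{m\in\Sigma}d_m^2+C\varepsilon R ,
$$

*where $C$ does not depend on $\varepsilon$.*

*Proof.* Assume $\varepsilon<\frac14$. We first construct $\beta\in\mathcal B$ with $\widehat\beta=-d$ on $\Sigma_K$. Fix $T_0$ so large that $\sum_{i\ge1}(2^iT_0)^{-\gamma}\le\varepsilon$.

*Step 1: low frequencies.* In this step implied constants may depend on $\varepsilon$. Let $u$ be as in (3.3) with $F=\Sigma_{T_0}$, and let $\theta_0=1-2\varepsilon$. Choose $A$, independent of $R$, with $a:=AR^{1/2}\ge\|u\|_\infty/\theta_0$. Fix an integer $Q\ge A^2/\varepsilon$. For $0\le j\le Q$ put

$$
p=\frac12\Big(1-\frac{u}{\theta_0a}\Big),\qquad p_j=\binom Qjp^j(1-p)^{Q-j},\qquad a_j=a\Big(\frac{2j}Q-1\Big).
$$

The $p_j$ are nonnegative and sum to one. The binomial mean and variance give

$$
\sum_jp_ja_j=-u/\theta_0,\qquad \sum_jp_ja_j^2\le u^2/\theta_0^2+\varepsilon R .
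$$

Let $\chi_j=1_{\{\tau<a_j\}}-1_D$ and $\beta_0=\theta_0\sum_jp_j\chi_j\in\theta_0\mathcal B$. Each $p_j$ is a trigonometric polynomial with bounded coefficients $p_{j,\mu}$, and its frequencies $\mu$ lie in a finite set independent of $R$. In particular, it varies radially by $O(R^{-1/2})$ across the support of $\chi_j$. By (3.3),

$$
I(\beta_0)=\frac{\theta_0}2\Big\langle\sum_jp_ja_j^2\Big\rangle+O(R^{1/2})\le\frac1{2\theta_0}\sum_{m\in\Sigma}d_m^2+\varepsilon R .
$$

Next, $\widehat{\beta_0}(m)=\theta_0\sum_{j,\mu}p_{j,\mu}\widehat{\chi_j}(m-\mu)$. Since $\widehat{\chi_j}(0)=a_j$, the terms with $\mu=m$ add up to $-d_m1_{|m|\le T_0}$. In the other terms, $|m-\mu|$ is bounded below for $m\in\Sigma$. If $M=1$ this bound is locally uniform in $\Lambda$, because $\mu\in\Lambda$.

Viewing $\chi_j$ as an integral of circles, or as a difference of discs, gives

$$
|\widehat{\chi_j}(y)|\le C\min\big(|y|^{-1/2},\,R^{1/2}|y|^{-3/2}\big).
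$$

Hence the terms with $\mu\ne m$ have norm $O(R^{1/4})$ in $\ell_2(\Sigma)$.

*Step 2: intermediate frequencies.* For each $T=2^iT_0\le R^{1/3}$ with $i\ge1$, apply Lemma 3.3 with

$$
z=-d\,1_{T/2<|m|\le T},\qquad \theta=T^{-1/2},\qquad h=R^{-1/2}T^{1/2-\gamma}.
$$

Here $\|z\|\le CR^{1/2}T^{-1/2}$, so $T\|z\|/\theta=O(R^{5/6})$ and the lemma applies. It gives $\beta_T$ with $I(\beta_T)\le CRT^{-\gamma}$. The weights $\theta$ sum to at most $\varepsilon$, and $\sum_TI(\beta_T)\le C\varepsilon R$.

Since $T^{1+\gamma}\le h^{-1}$, Lemma 3.2 i) bounds the error in $\widehat{\beta_T}$ by $CR^{1/4}T^{1/4+\gamma/2}\log R$. The coefficients $d_m$ not yet treated have norm $O(R^{1/3})$. Therefore the remainder

$$
z^{(1)}=\Big(-d-\widehat{\beta_0}-\sum_T\widehat{\beta_T}\Big)\Big|_{\Sigma_K}
$$

satisfies $\|z^{(1)}\|\le R^{1/3+\gamma/2}$.

*Step 3: exact correction.* For $k=1,2,\dots$, apply Lemma 3.3 to $z^{(k)}$ with $T=K$, $\theta=2^{-k}\varepsilon$ and $h=R^{-1/3-\gamma}$. Call the result $\beta^{(k)}$, and let $z^{(k+1)}=z^{(k)}-\widehat{\beta^{(k)}}$ on $\Sigma_K$.

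By Lemma 3.2 ii), $\|z^{(k+1)}\|\le\frac12\|z^{(k)}\|$. The hypothesis of Lemma 3.3 holds at every step, because $KR^{1/3+\gamma/2}=o(R)$. Moreover,

$$
\sum_kI(\beta^{(k)})\le C\big(R^{1-\gamma/2}+R^{2/3+\gamma}/\varepsilon\big)=o(R).
$$

The weights in the three steps sum to at most one. So the sum $\beta$ of all the corrections belongs to $\mathcal B$. It satisfies $\widehat\beta=-d$ on $\Sigma_K$ and $I(\beta)\le\frac12\sum d_m^2+C\varepsilon R$.

*Step 4: smoothing.* Average $1_D+\beta$ over $G$. Then convolve with a fixed smooth radial probability density, rescaled to have support of radius $R^{-11/20}$. Call the result $\sigma$.

We have $\widehat\sigma(0)=n$ and $\widehat\sigma=0$ on $\Sigma_K\setminus\{0\}$. For $|m|>K$ we have $|\widehat\sigma(m)|\le C_BR^2(R^{-11/20}|m|)^{-B}$. Poisson summation now gives the bound on the periodization. Finally, the convolution increases the second moment by $O(nR^{-11/10})=o(R)$. ∎

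### 3.4 From functions to dictionaries

It remains to replace $\sigma$ by the spectral function of an invariant space. We keep the rescaled variables, so translations are along $\Lambda$. Let $PW_\Omega$ be the space of $L^2$ functions whose Fourier transform vanishes outside $\Omega$.

**Lemma 3.5.** *Let $\sigma:\mathbb R^2\to[0,1]$ be Borel, $G$-invariant and of bounded support, with $\sum_{\ell\in L}\sigma(\cdot+\ell)\le n$. Assume $b\ge0$, and $b\ge M-1$ if $M\ge3$. Let $w\ge0$ be integrable and $G$-invariant, and let $\varepsilon>0$. Then there are a $G$-invariant set $\Omega$ with*

$$
|\Omega|\le\int\sigma,\qquad \int_\Omega w\ge\int\sigma w-\varepsilon,
$$

*and $\kappa$ generators whose dictionary is a frame of $PW_\Omega$. If $M\le2$, the frame can be taken Parseval.*

*Proof.* Let $L_1,\dots,L_M$ be the rotates of $L$, and let $H$ be their sum. After removing a countable set from the plane, the group $H\rtimes G$ acts freely. Let $B$ be a centered disc containing the support of $\sigma$, and call the sets $B\cap(x+L_i)$ *lines*. Each point of $B$ lies on $M$ lines, one for each $i$. The sum of $\sigma$ on a line is at most $n$.

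*Finite cells.* The orbit relation of a Borel action of a finitely generated group of polynomial growth is an increasing union of Borel equivalence relations with finite classes [18]. Restrict these relations to a fundamental sector for $G$, and saturate their classes by $G$. This gives such an increasing sequence $E_k$ whose classes are $G$-invariant.

Let $B_k$ be the set of points of $B$ whose $M$ lines all lie in their $E_k$-class. These sets are $G$-invariant and increase to $B$. Fix $k$ with $\int_{B\setminus B_k}w\le\varepsilon$.

Given a class meeting $B_k$, let $x$ be its lexicographically first point in $B_k$. By freeness, its intersection with $B_k$ is the disjoint union of the rotates of a *cell* $x+F$, with $F\subset H$ finite. Each line meets at most one of all the rotated cells. Let $X_F$ be the Borel set of base points $x$ with a given $F$.

*Rounding in a cell.* Call $Y\subset F$ *good* if it has at most $N\kappa$ points in each coset of each $L_i$. We claim that $(\sigma(x+f))_{f\in F}$ is a convex combination of indicators of good sets.

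For $M\le2$, the points of $F$ are the edges of a bipartite graph, and the constraints bound vertex degrees. The claim follows from total unimodularity of the incidence matrix [19].

For $M\ge3$ we use the argument of Beck and Fiala [20]. Call a line *active* if it contains more than $M$ fractional coordinates. As long as fractional coordinates exist, they outnumber the active lines. Hence some nonzero direction changes only fractional coordinates and preserves all active sums. Moving both ways to the boundary of the cube expresses our vector as a convex combination of two vectors with fewer fractional coordinates. Repeat with each of them. Once a line is inactive, its sum can increase by less than $M$ in total. The final sums are integers smaller than $n+M\le N\kappa+1$, which proves the claim.

*Assembling the cells.* By triangulating the convex hull of the good indicators, choose the weights $p_Y(x)$ of the convex combination to be Borel in $x$. Lyapunov's theorem, in the form of [21], gives a partition of $X_F$ into sets $X_{F,Y}$ with

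$$
\int_{X_{F,Y}}\phi=\int_{X_F}p_Y\phi
$$

for any prescribed finite family of integrable functions $\phi$. We take $\phi=1$ and $\phi=w(\cdot+f)$, $f\in F$, and set

$$
\Omega=\bigcup_{g,F,Y}g(X_{F,Y}+Y).
$$

Then $|\Omega|=\int_{B_k}\sigma$ and $\int_\Omega w=\int_{B_k}\sigma w$. Every coset of $L$ contains at most $N\kappa$ points of $\Omega$.

*Generators for $M\le2$.* By König's edge colouring theorem [19], each good set can be coloured by $\{1,\dots,\kappa\}\times G$ with no repetition on a line. Extend the colouring $G$-equivariantly to $\Omega$, and let $\Omega_j$ be the set of colour $(j,\mathrm{id})$. The sets $g\Omega_j$ partition $\Omega$, and each meets every coset of $L$ at most once. Thus $\widehat{\psi_j}=1_{\Omega_j}$ gives a Parseval frame.

*Generators in general.* A Borel graph of bounded degree has a finite Borel colouring [22]. So we can split $\Omega$ into finitely many Borel pieces such that, for each $\omega$, the points of $\Omega\cap G(\omega+L)$ lie in different pieces. Let the $\widehat{\psi_j}$ vanish outside $\Omega$ and take algebraically independent constant values on the pieces.

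The fiber matrix $(\widehat{\psi_j}(gx))$ has rows $x\in\Omega\cap(\omega+L)$ and columns $(j,g)$. The points $gx$ are distinct by freeness, so its entries are algebraically independent. It has at most $N\kappa$ rows, and therefore full row rank. Only finitely many such matrices occur. Hence the fibers of the dictionary are frames for those of $PW_\Omega$ with uniform bounds, which is equivalent to the frame property [14]. ∎

## 4. Solution to the comparison problem

We first compute the cost for a given group, and then minimize it over lattices.

**Theorem 4.1.** *Let $q\to\infty$ with $0\le b=o(q^{1/2})$, and with $b\ge M-1$ if $M\ge3$. Then*

$$
\mathcal C=\frac{|s'(\rho)|}{(2\pi q)^3}\Big(M\,\Theta_\Lambda(\rho q)+o(1)\Big). \tag{4.1}
$$

*This value is achieved by dictionaries that are frames of invariant spaces, and by Parseval frames if $M\le2$. For $M=1$, the error is uniform on compact sets of lattices.*

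The hypothesis always holds for $\kappa=\lceil n/N\rceil+1$. When $M\le2$ it also holds for $\kappa=\lceil n/N\rceil$, the least number of generators compatible with density $\pi\rho^2$.

*Proof.* For the lower bound, apply Lemma 3.1 with $F=\Sigma_T\setminus\{0\}$. By Lemma 2.1, the sum there equals $M\Theta_\Lambda(R)+O(1/T)$. Let $R\to\infty$ and then $T\to\infty$.

For the upper bound, take $\sigma$ from Theorem 3.4. By (3.2), the right side of (3.1) is at most $M\Theta_\Lambda(R)+C\varepsilon+o(1)$. Multiply $\sigma$ by $n/(n+R^{-2})$, so that its periodization is at most $n$. This changes the integral (2.3) by $O(q^{-4})$. Now apply Lemma 3.5 with $w(x)=q^{-2}s(|x|/q)$ and tolerance $q^{-4}$. The space $PW_{\Omega/q}$ is admissible in Definition 2.3. Since $\varepsilon$ is arbitrary, (4.1) follows. ∎

**Remark 4.2.** If $M=1$ and $b=0$, then (2.1) and (2.3) show that it is optimal to keep the $n$ shortest points of each coset of $L/q$. These form the first $n$ Brillouin zones. For $N=4$, ordering the generators as in [1] places $\widehat{\psi_j}$ in the zones $4j-3,\dots,4j$, with disjoint rotates. This is consistent with the nearly disjoint Fourier supports observed there.

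**Remark 4.3.** The lower bound uses invariance only through the symmetry of $\sigma_V$. This symmetry also holds when the dictionary is a Parseval frame of its span, since then $\sigma_V=q^{-2}\sum_{j,g}|\widehat{\psi_j}\circ g|^2$ [15]. So Parseval dictionaries cannot avoid the factor $M$ by giving up the invariance of their span.

Let $\Lambda_{\rm hex}$ be the hexagonal lattice of covolume one, and let

$$
c_*=1-\frac{\pi^3}{18\sqrt3\,\zeta(3)}=0.1726\ldots
$$

**Theorem 4.4.** *Let $N=1$ and $\kappa=\pi\rho^2q^2\to\infty$. Then, with the infimum over all lattices of covolume one,*

$$
\inf_\Lambda\mathcal C=\frac{|s'(\rho)|}{(2\pi q)^3}\big(c_*Z(\Lambda_{\rm hex})+o(1)\big).
$$

*Every sequence of lattices achieving this value converges to $\Lambda_{\rm hex}$ up to rotations. However, there is $\delta>0$ such that, for all large $\kappa$, every lattice preserved by a rotation of order at least three costs at least $1+\delta$ times the infimum.*

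*Proof.* Grouping the multiples of each primitive vector gives

$$
\Theta_\Lambda(R)=\sum_{m\text{ primitive}}\frac{\vartheta(4\pi R|m|)}{|m|^3},\qquad \vartheta(t)=\sum_{k\ge1}\frac{1-\sin kt}{k^3}.
$$

On $[0,2\pi]$ we have $\vartheta(t)=\zeta(3)-t(\pi-t)(2\pi-t)/12$. Its minimum is $c_*\zeta(3)$, attained only at $t_*=\pi(1-1/\sqrt3)$. Hence

$$
\Theta_\Lambda(R)\ge c_*Z(\Lambda)\ge c_*Z(\Lambda_{\rm hex}). \tag{4.2}
$$

The second inequality is Rankin's theorem [9], and it is strict unless $\Lambda$ is hexagonal.

We next exclude degenerate lattices by pairing a vector with its double, as in [23]. If $\Lambda$ has a nonzero vector shorter than $\eta$, it has a vector $m$ with $\eta\le|m|\le2\eta$. The function $(1-\sin t)+(1-\sin2t)/8$ has no zero. So Lemma 3.1 with $F=\{\pm m,\pm2m\}$ gives $\mathcal C^*\ge c\eta^{-3}-o(1)$, uniformly over these lattices, with $c$ absolute. Fix $\eta<1$ with $c\eta^{-3}>Z(\Lambda_{\rm hex})$. The remaining lattices form a compact set, on which (4.1) is uniform.

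We now show that (4.2) is asymptotically attained near $\Lambda_{\rm hex}$. Take pairwise nonproportional primitive vectors $m_1,\dots,m_k\in\Lambda_{\rm hex}$, and a small open neighbourhood $U$ of the identity in $SL_2(\mathbb R)$. For $l\in\mathbb Z^k\setminus\{0\}$, consider the real analytic function

$$
\phi_l(X)=\sum_jl_j|Xm_j|,\qquad X\in SL_2(\mathbb R).
$$

Suppose it were constant. Take $X=\operatorname{diag}(t,1/t)O$ with $O$ a rotation, divide by $t$, and let $t\to\infty$. This gives $\sum_jl_j|v\cdot m_j|=0$ for all unit vectors $v$. That is impossible, since the nonzero summands fail to be differentiable at different points.

The critical set of $\phi_l$ is therefore null, so $\phi_l$ maps Haar measure on $U$ to an absolutely continuous measure. By the Riemann–Lebesgue lemma and Weyl's criterion, the vector $(4\pi R|Xm_j|)_j$, for $X$ uniform in $U$, becomes equidistributed modulo $2\pi$ as $R\to\infty$. Thus, for any tolerance and all large $R$, some $X\in U$ puts all $k$ phases within that tolerance of $t_*$. The tail of the series is uniformly small on $U$. Including more primitive vectors and shrinking $U$ proves the asymptotic formula.

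Convergence of the lattices follows from (4.2), compactness and the uniqueness in Rankin's theorem.

Finally, a lattice preserved by a rotation of order at least three is square or hexagonal. For the square lattice the gap follows from (4.2). The hexagonal lattice has primitive vectors $m,m'$ with $|m'|=7|m|$, because $3^2+3\cdot5+5^2=49$. Since $t_*/\pi$ is irrational, $t$ and $7t$ cannot both equal $t_*$ modulo $2\pi$. By continuity and periodicity, $\inf_R\Theta_{\Lambda_{\rm hex}}(R)>c_*Z(\Lambda_{\rm hex})$. ∎

We finish with the comparison to patches, an elementary instance of the boundary effect familiar from Szegő-type theorems.

**Proposition 4.5.** *Let $V$ be spanned by the $q\mathbb Z^2$-translates of a subspace $V_0\subset L^2([0,q]^2)$ with $\dim V_0\le n$. Then $\mathscr E(V)-\mathscr E_0\ge c/q$ for large $q$, where $c>0$ depends only on $s$ and $\rho$.*

*Proof.* Let $P$ be the projection onto $V_0$, and let $v_\xi(x)=q^{-1}e(\xi\cdot x)$ on $[0,q]^2$. Then $\sigma_V(\xi)=\|Pv_\xi\|^2$, and

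$$
|\langle v_\xi,v_\eta\rangle|^2\le2|\langle(1-P)v_\xi,v_\eta\rangle|^2+2|\langle v_\xi,Pv_\eta\rangle|^2 .
$$

Integrate over $\xi\in A=[0,\rho/2]^2$ and $\eta\in B=A+(2\rho,0)$. Plancherel's theorem gives

$$
q^2\int_A\int_B\prod_{i=1}^2\Big(\frac{\sin\pi q(\xi_i-\eta_i)}{\pi q(\xi_i-\eta_i)}\Big)^2d\eta\,d\xi\le2\int_A(1-\sigma_V)+2\int_B\sigma_V .
$$

The first coordinate contributes $\asymp q^{-2}$ and the second $\asymp q^{-1}$, so the left side is $\asymp q^{-1}$. On $A\cup B$, the quantity $|s(|\xi|)-s(\rho)|$ is bounded below. The claim follows from (3.1). ∎

## 5. Numerical values

The mean of $\Theta_\Lambda(R)$ over large $R$ is $Z(\Lambda)$. The classical formulas

$$
Z(\mathbb Z^2)=4\zeta(\tfrac32)L(\tfrac32,\chi_{-4}),\qquad Z(\Lambda_{\rm hex})=6(\tfrac34)^{3/4}\zeta(\tfrac32)L(\tfrac32,\chi_{-3})
$$

give the following mean values of the normalized cost.

| Lattice | Order of the rotations | Mean of $\mathcal C^*$ |
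|---|---|---|
| square | 1, 2, 4 | 9.03 |
| square | 8 | 18.07 |
| square | 16 | 36.13 |
| hexagonal | 1, 2, 3, 6 | 8.89 |
| hexagonal | 4, 12 | 17.79 |
| best for each $\kappa$ | 1 | 1.535 |

Passing from the square to the hexagonal lattice saves less than two percent on average. A vanishingly small deformation of the hexagonal lattice, chosen for each $\kappa$, saves a further factor $1/c_*\approx5.79$.

The constant in (4.1) can be compared with published computations. Let $B_n$ be the union of the first $n$ Brillouin zones of $\mathbb Z^2$. Theorem 4.1 and Remark 4.2, with $s(t)=(4\rho^2-t^2)_+$, give

$$
\frac{\int_{B_n}|x|^2\,dx}{\int_D|x|^2\,dx}-1=\frac{\Theta_{\mathbb Z^2}(\sqrt{n/\pi})+o(1)}{2\pi^{5/2}}\;n^{-3/2}.
$$

The coefficient has mean $0.258$. Table I of [7], computed for $10\le n\le10^4$ with an $8\times8$ quadrature, reports the exponent $1.5$ and the mean coefficient $0.27$.
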